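# Sharp Separation Thresholds for Latent Types in Event-study

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a type-specific parallel trend, treatment effects are estimated after sorting units into latent types with pretreatment data. Shin (2024) proves that the sorting succeeds when the first-differenced trends of any two types stay a fixed mean-squared distance apart. We find how much separation is actually needed, without strengthening the conditions on the errors. The relevant distance $\rho$ combines total variation and Euclidean length. With $n$ units and $T$ pretreatment differences, the misclassified share can be made to vanish uniformly if and only if $\rho/(1+T/n)^{1/4}\to\infty$. For $T\le n$, we also find the threshold for perfect classification up to a constant, and show that it is the threshold for root-$n$ estimation of the type-specific ATT. One polynomial-time classifier, which needs only the number of types, attains both thresholds.

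**Keywords**: event-study, difference-in-differences, latent types, weak separation, metric learning

**JEL classification codes**: C14, C23, C38

## 1 Introduction

An event-study compares treated and untreated units whose outcomes would have moved together in the absence of treatment. When units follow several distinct trends, the comparison should be made among units that share one. Shin (2024) formalizes this with a latent type that takes $K$ values, and estimates the types by applying $K$-means to first-differenced pretreatment outcomes. Theorem 1 of that paper bounds the probability of any misclassification by $o(nT^{-\nu})+o(1)$ for every $\nu>0$.

That theorem rests on strong separation. Let $g=(g_0,\dots,g_T)$ be the gap between the mean pretreatment paths of two types. The requirement is
$$\frac1T\sum_{s=1}^T(g_s-g_{s-1})^2\to c>0.\tag{1}$$
This excludes types that drift apart slowly, and types that diverge in only a small share of the periods.

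In this paper, we replace (1) with a condition that is necessary as well as sufficient. We measure the gap by
$$\|g\|_*=\min_{f+h=g}\bigg\{\sum_{s=1}^T|f_s-f_{s-1}|+\Big(\sum_{s=0}^Th_s^2\Big)^{1/2}\bigg\},\tag{2}$$
and let $\rho$ be its smallest value across pairs of types. The reason is that Shin's conditions make the error a sum of a permanent component with bounded variance and a transitory component. The first can hide a gap of bounded total variation, and the second can hide a gap of bounded Euclidean length. We show that nothing more can be hidden.

The resulting thresholds are as follows. Here $d_1$ and $d_2$ are the mixing and tail exponents of the errors.

| Goal | Range | Minimax condition |
|---|---|---|
| Vanishing misclassified share | all $T$ | $\rho/(1+T/n)^{1/4}\to\infty$ |
| Consistent type-specific ATT | $T\le n$ | $\rho\to\infty$ |
| Perfect classification; root-$n$ ATT | $T\le n$ | $\rho\gtrsim(\log n)^{1/d_2}\min\{T,(\log n)^{1/d_1}\}^{1/2}$ |

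By comparison, (1) forces $\rho\gtrsim\sqrt T$, and in that case our classifier also satisfies Shin's bound. The gain requires a new classifier: we give a design where ours is perfect while $K$-means is inconsistent, both in first differences and in demeaned levels. Our classifier learns a metric from unlabeled data with a convex program and then clusters in that metric.

This paper contributes to the literature on grouped panel data that follows Bonhomme and Manresa (2015). Chetverikov and Manresa (2022) and Mugnier (2022) give tractable classifiers under a fixed mean-squared separation. Dzemski and Okui (2021) let the noise grow relative to the separation, with constant group means and serially independent errors. Akgun and Okui (2025) develop tests that allow groups not to be separated. For treatment effects, Ahn and Kasahara (2026) identify latent types through a Markov mixture model, and Deaner, Hsiang and Zeleneev (2025) and Zhang (2026) match units on a pseudo-distance that is assumed to be informative. To our knowledge, the separation needed in Shin's model has not been characterized.

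The paper also relates to the theory of clustering. Giraud and Verzelen (2018) and Ndaoud (2022) obtain Euclidean thresholds for sub-Gaussian mixtures. The factor $(T/n)^{1/4}$ comes from their work, and Ndaoud's results are sharper than ours for spherical Gaussian errors. Such guarantees need the squared distance between means to exceed the largest eigenvalue of the error covariance, which fails in our example. Davis, Díaz and Wang (2021) remove this need for two Gaussians with a common unknown covariance, but their polynomial-time method requires $n\gtrsim T^2$. We allow any $T$, any fixed $K$ and type-specific error distributions.

Several of our tools are borrowed. The functional (2) is a form of the denoising criterion of Rudin, Osher and Fatemi (1992), and the error decomposition follows Gordin (1969). Learning a metric by convex programming goes back at least to Xing et al. (2002), who use labeled pairs. Our logarithmic criterion uses the proportional fairness property of Kelly (1997). Our tail bound adapts the stopping-time argument of Hoffmann-Jørgensen (1974).

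Section 2 gives the model and Section 3 the estimator. Section 4 states the guarantees and Section 5 the matching lower bounds. All proofs are in the Appendix.

## 2 Model

We observe outcomes $Y_{it}$ for $i=1,\dots,n$ and $t=-T-1,\dots,T_1-1$, and a treatment timing $E_i\in\{0,\dots,T_1-1,\infty\}$. Our $T$ is Shin's $T_0$. The potential outcome under timing $e$ is $Y_{it}(e)$, and $Y_{it}=Y_{it}(E_i)$. Unit $i$ has a latent type $k_i$. The numbers $T_1$ and $K\ge2$ are fixed and known, while $T\ge1$ and the distribution of the data may change with $n$. The first three assumptions follow Shin (2024).

**Assumption 1** (Type-Specific Parallel Trend). For all $t,t'$,
$$\mathbf E[Y_{it}(\infty)-Y_{it'}(\infty)\mid k_i,E_i]=\mathbf E[Y_{it}(\infty)-Y_{it'}(\infty)\mid k_i].$$

**Assumption 2** (No Anticipation). For $t<e$, $\mathbf E[Y_{it}(e)-Y_{it}(\infty)\mid k_i,E_i]=0$.

**Assumption 3** (Finite Support). $k_i\in\{1,\dots,K\}$, and each value has probability at least $\pi_0>0$.

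For $t\ge e$, the target is the type-specific average treatment effect on the treated,
$$ATT_t(k,e)=\mathbf E[Y_{it}(e)-Y_{it}(\infty)\mid k_i=k,E_i=e].$$
With $W_i=Y_{it}-Y_{i,e-1}$, Assumptions 1–2 give
$$ATT_t(k,e)=\mathbf E[W_i\mid k_i=k,E_i=e]-\mathbf E[W_i\mid k_i=k,E_i>t].\tag{3}$$

Let $\mathbf Y_i(e)\in\mathbb R^{T+1}$ be the pretreatment path, with coordinates $Y_{i,s-T-1}(e)-Y_{i,-T-1}(e)$ for $s=0,\dots,T$. Define the trend and the error by
$$m(k)=\mathbf E[\mathbf Y_i(\infty)\mid k_i=k],\qquad V_i(e)=\mathbf Y_i(e)-m(k_i).$$
The observed path is $\mathbf Y_i=m(k_i)+V_i$, where $V_i=V_i(E_i)$. Assumptions 1–2 imply $\mathbf E[V_i(e)\mid k_i,E_i]=0$. The separation and its normalized version are
$$\rho=\min_{k\ne k'}\|m(k)-m(k')\|_*,\qquad R=\frac{\rho}{(1+T/n)^{1/4}}.$$

We write $|\cdot|$ for Euclidean length and $\Delta$ for the first-difference operator. Let $\iota_s$ have ones in coordinates $s,\dots,T$ and zeros elsewhere. A *contrast* is a vector $w$ with $\mathbf 1^\top w=0$. For any vector $w$, put
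$$N(w)=\max\Big\{|w|,\ \max_{1\le s\le T}|\iota_s^\top w|\Big\}.$$

**Lemma 1.** *For every $g$,*
$$\|g\|_*=\max\{w^\top g:\mathbf 1^\top w=0,\ N(w)\le1\}.$$
*In particular, $\|g\|_*\ge|\Delta g|/2$ and $\|g\|_*\ge|g_T-g_0|/\sqrt2$.*

A contrast puts weight $w_s$ on the $s$-th level, or equivalently weight $\iota_s^\top w$ on the $s$-th difference. Thus $\|g\|_*$ is the largest placebo diff-in-diff between two types when both sets of weights are bounded. For linear trends whose slopes differ by $\theta$, $\|g\|_*$ is of order $|\theta|T$, whereas $|\Delta g|=|\theta|\sqrt T$.

## 3 Estimation

For a positive semidefinite matrix $Q$, write $|x|_Q=(x^\top Qx)^{1/2}$. The candidate metrics are
$$\mathcal Q=\{Q\succeq0:\ Q\mathbf 1=0,\ \operatorname{tr}Q\le1,\ \iota_s^\top Q\iota_s\le1\text{ for all }s\}.$$
This set is compact and convex, and it contains $ww^\top$ for every contrast with $N(w)\le1$. We will show that the error is of constant order in each of these metrics. The task is therefore to pick one that keeps all pairs of types apart.

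Split the units by index into five folds $\mathcal I_1,\dots,\mathcal I_5$, each of size at least $\lfloor n/5\rfloor$. Let $\ell=\lceil\sqrt{T/n}\rceil$, and cut $\{0,\dots,T\}$ into consecutive blocks of length $\ell$, the last possibly shorter. Let $\Pi$ replace each coordinate by its block average, and let $H=I-\Pi$.

1. **(restrict the metrics)** Let $\mathcal S_0$ be the range of $\Pi$, and let $\mathcal S_1$ be the span of $\{H\mathbf Y_i:i\in\mathcal I_1\}$. Set
$$\widehat{\mathcal Q}=\Big\{\tfrac12(\ell^{-1}Q_0+Q_1):\ Q_j\in\mathcal Q,\ \operatorname{range}(Q_j)\subseteq\mathcal S_j,\ j=0,1\Big\}\subseteq\mathcal Q.$$
When $T\le n$, this is simply $\mathcal Q/2$.

2. **(learn the metric)** Form $J=\lfloor|\mathcal I_2|/2\rfloor$ disjoint pairs in $\mathcal I_2$, and let $X_j$ be the difference of the two paths in pair $j$. Omit any pair with $|X_j|_Q=0$ for all $Q\in\widehat{\mathcal Q}$. Compute
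$$\hat Q\in\arg\max_{Q\in\widehat{\mathcal Q}}\sum_j\log(X_j^\top QX_j).\tag{4}$$

3. **(classify)** Let $\mathcal I=\mathcal I_3\cup\mathcal I_4\cup\mathcal I_5$. Choose centers $\hat c_1,\dots,\hat c_K$ among $\{\mathbf Y_i:i\in\mathcal I\}$ to minimize $\sum_{i\in\mathcal I}\min_k|\mathbf Y_i-\hat c_k|_{\hat Q}^2$. Label each unit in $\mathcal I$ by its nearest center.

4. **(swap and align)** Repeat Steps 1–3 with $(\mathcal I_1,\mathcal I_2)$ and $(\mathcal I_3,\mathcal I_4)$ exchanged. Permute the new labels to maximize agreement with the old ones on $\mathcal I_5$, and use them for $\mathcal I_1\cup\mathcal I_2$.

Call the resulting labels $\hat k_i$. Problem (4) is a convex program and Step 3 searches over at most $n^K$ choices, so the computation is polynomial in $n$ and $T$. Neither $\rho$ nor any parameter of the errors is an input.

We then use Shin's type-specific diff-in-diff estimator $\widehat{ATT}_t(k,e)$. It is the sample analogue of (3), with $\hat k_i$ in place of $k_i$.

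## 4 Asymptotic Theory

**Assumption 4.** There are positive constants $a,b,d_1,d_2$ such that:

- **a.** (iid across units) $(\{Y_{it}(e)\}_{t,e},E_i,k_i)$ is iid across $i$.
- **b.** (weak dependence) For each $e$, $\{\Delta V_{is}(e)\}_{s=1}^T$ has strong mixing coefficients $\alpha(h)\le\exp(-ah^{d_1})$.
- **c.** (thin tails) For all $e$, $s$ and $y>0$, $\Pr\{|V_{is}(e)|\ge y\}\le\exp(1-(y/b)^{d_2})$.

Assumption 5 of Shin (2024) implies Assumption 4. Parts a and b appear there unchanged. Part c follows with Shin's $b$ multiplied by $2^{1+1/d_2}$, because $V_{is}(e)$ is a difference of two level errors that obey the same form of tail bound. We do not need the mean paths to be bounded.

Lowering $a$, $d_1$ or $d_2$ only weakens Assumption 4. Throughout the paper we therefore take $a\le1$, $d_2\le2$ and
$$\kappa:=\frac1{d_2}+\frac1{2d_1}>1.$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(K,T_1,\pi_0,a,b,d_1,d_2)$. Define
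$$\lambda(u)=u^{1/d_2}\min\{T,u^{1/d_1}\}^{1/2}\le u^\kappa,\qquad \mathrm{err}=\min_\phi\frac1n\sum_{i=1}^n\mathbf 1\{\phi(\hat k_i)\ne k_i\},$$
where $\phi$ ranges over permutations of the labels.

**Theorem 1.** *Let Assumptions 1–4 hold. There are $c,C>0$ such that the following hold for all $n\ge10K$ and $T\ge1$, with $\varepsilon_n=\exp(-cR^{1/(\kappa+1)})+\exp(-cn)$.*

*(a) $\mathbf E[\mathrm{err}]\le C\varepsilon_n$, and hence $\Pr\{\mathrm{err}>0\}\le Cn\varepsilon_n$.*

*(b) If $R\ge C\lambda(\log nT)$, then $\Pr\{\mathrm{err}>0\}\le C(\varepsilon_n+1/n)$, which tends to zero as $n\to\infty$.*

Strong separation is a special case.

**Corollary 1.** *Suppose also that $T\to\infty$ and that (1) holds for every pair of types. Then, for some $c'>0$ and every $\nu>0$,*
$$\Pr\{\mathrm{err}>0\}=O\big(n\exp(-c'T^{1/(4\kappa+4)})+\exp(-c'n)\big)=o(nT^{-\nu})+o(1).$$

An example shows why the metric matters. Take two equally likely types, and let $T+1=j^2$ with $j$ even. Up to an additive constant, let the gap be the square wave $g_s=T^{-1/3}(-1)^{\lfloor s/j\rfloor}$. Let
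$$V_{is}=\xi_{is}-\xi_{i0}+T^{-1/2}\sum_{r=1}^s\eta_{ir},$$
where all $\xi_{is}$ and $\eta_{ir}$ are independent standard normals, independent of the type. The left side of (1) is then of order $T^{-7/6}$.

**Proposition 1.** *In this design, let $T/n\to0$ and $T\ge n^\delta$ for some $\delta>0$. Then $\rho\ge T^{1/6}$, and the classifier of Section 3 has $\Pr\{\mathrm{err}=0\}\to1$. Exact $K$-means with unrestricted centers, applied to first differences or to unit-demeaned levels, has $\Pr\{\mathrm{err}\ge c\}\to1$ for some $c>0$.*

We now turn to treatment effects.

**Corollary 2.** *Let Assumptions 1–4 hold, and fix $k$ and $t\ge e$. Suppose $\mathbf E W_i^4$ is bounded, and that $p_1=\Pr\{k_i=k,E_i=e\}$ and $p_0=\Pr\{k_i=k,E_i>t\}$ are bounded away from zero. Up to a permutation of the labels, the following hold.*

*(a) If $R\to\infty$, then $\widehat{ATT}_t(k,e)-ATT_t(k,e)=O_p(n^{-1/2}+\varepsilon_n^{3/4})=o_p(1)$.*

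*(b) If $R\ge C\lambda(\log nT)$, and*
$$\sigma_n^2=\frac{\mathrm{Var}(W_i\mid k_i=k,E_i=e)}{p_1}+\frac{\mathrm{Var}(W_i\mid k_i=k,E_i>t)}{p_0}$$
*is bounded away from zero, then*
$$\sqrt n\big(\widehat{ATT}_t(k,e)-ATT_t(k,e)\big)/\sigma_n\xrightarrow{d}\mathcal N(0,1).$$

*Remark 1.* Under Theorem 1(b), any statistic computed from the estimated types equals its known-type version with probability tending to one. This covers standard errors and the dynamic ATT of Shin (2024).

*Remark 2.* Corollary 2 does not require $T$ to grow as a power of $n$. The pretreatment length enters only through $R$ and $\lambda(\log nT)$.

## 5 Necessity of the Separation Conditions

Let $K=2$. Call a design *admissible* if it satisfies Assumptions 1–4 with the given constants. Call an admissible design *$\epsilon$-ambiguous* if it has two properties:

- For every $n\ge2$, every classifier has $\mathbf E[\mathrm{err}]\ge\epsilon/2$ and $\Pr\{\mathrm{err}=0\}\le2(1-\epsilon)^n$. This includes classifiers that know the design.
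- Two admissible designs share its trends and its distribution of observed data, but their values of $ATT_0(1,0)$ differ by at least $4\epsilon$.

**Theorem 2.**

*(a) For every $T$ and every pair of trends $m(1),m(2)$, some design with these trends is $\Phi(-3\rho/(2b))$-ambiguous, where $\Phi$ is the standard normal distribution function.*

*(b) For every $T$ and $u\ge1$, some design with $\rho\ge b\lambda(u)/3$ is $\tfrac12\exp(-u)$-ambiguous.*

*(c) For every $A>0$ there is $c_A>0$ such that, for all large $n$, all $T$ and every classifier, some admissible design with $R=A$ has $\mathbf E[\mathrm{err}]\ge c_A$.*

*The designs in (a) and (b) have $|W_i|\le1$ and $p_0=p_1=1/4$ for $t=e=0$.*

Part (c) and Theorem 1(a) give the first row of the table in Section 1. Part (a) and Corollary 2(a) give the second row. There the necessity holds trend by trend: whatever the shape of the trends, a bounded $\rho$ leaves the ATT ambiguous by a fixed amount for some admissible errors.

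For the third row, take $u=\frac14\log n$ in part (b). Then $\rho\ge c\lambda(\log n)$, yet the probability of perfect classification tends to zero for every classifier. Also, every estimator of the ATT errs by at least $n^{-1/4}$ with probability at least one half in one of two designs. When $T\le n$, Theorem 1(b) and Corollary 2(b) apply as soon as $\rho\ge C\lambda(\log n)$.

*Remark 3.* The third row is a worst case over trends with a given $\rho$. Particular trends may need less, although by part (a) never less than order $\sqrt{\log n}$. For $T>n$, our bounds locate the threshold for perfect classification only up to logarithmic factors. We do not claim that the exponent $1/(\kappa+1)$ in $\varepsilon_n$ is optimal.

## 6 Conclusion

Under a type-specific parallel trend with weakly dependent, thin-tailed errors, the distance (2) determines whether types can be recovered. It can be large when period-by-period differences in trends are negligible. A learned metric attains the resulting thresholds, and the usual type-specific diff-in-diff inference then applies. Covariates and an unknown number of types are left for future work.

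# APPENDIX

## A Proof of Lemma 1

For a contrast $w$, we have $w^\top f=\sum_s(\iota_s^\top w)\Delta f_s$. The map $w\mapsto(\iota_s^\top w)_{s=1}^T$ is a linear bijection from the contrasts onto $\mathbb R^T$. Hence $\sum_s|\Delta f_s|=\max_{w\in\mathcal W}w^\top f$, where $\mathcal W$ is the compact convex set of contrasts with $\max_s|\iota_s^\top w|\le1$. The minimax theorem gives
$$\|g\|_*=\min_h\max_{w\in\mathcal W}\{w^\top(g-h)+|h|\}=\max_{w\in\mathcal W,\ |w|\le1}w^\top g.$$
For the first inequality, take $w=\Delta^\top\Delta g/(2|\Delta g|)$ and note that $\Delta$ has operator norm at most 2. For the second, take $w_T=-w_0=\pm1/\sqrt2$ and zeros elsewhere. ∎

## B Bounds on the errors

Write $\bar\kappa=\kappa+1$. For a random vector, $\|\cdot\|_p$ is the $L^p$ norm of its length. For a matrix, $|\cdot|_F$ is the Frobenius norm. We use three published inequalities, each for $p\ge2$.

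- **Burkholder (1988).** If $F,G$ are Hilbert-valued martingales starting at zero with $|\Delta G_s|\le|\Delta F_s|$ for all $s$, then $\|G_T\|_p\le(p-1)\|F_T\|_p$.
- **McLeish (1975, Lemma 2.1).** If $\xi$ is centered and $\alpha$ is the strong mixing coefficient between $\sigma(\xi)$ and $\mathcal F$, then $\|\mathbf E[\xi\mid\mathcal F]\|_p\le6\alpha^{1/(2p)}\|\xi\|_{2p}$.
- **Dedecker and Doukhan (2003, Proposition 4),** followed by Hölder's inequality. If real centered variables $\xi_s$ are adapted to $(\mathcal F_s)$, then $\|\sum_s\xi_s\|_p^2\le2p\sum_{s\le r}\|\xi_s\|_p\|\mathbf E[\xi_r\mid\mathcal F_s]\|_p$.

We also use two elementary facts. First, by Markov's inequality,
$$\|\xi\|_p\le Ap^{\bar\kappa}\text{ for all }p\ge4\quad\Longrightarrow\quad\Pr\{|\xi|\ge y\}\le C\exp\big(-c(y/A)^{1/\bar\kappa}\big).\tag{5}$$
Second, if $\xi_1,\dots,\xi_J$ are real, iid and centered with $\|\xi_1\|_p\le p^{\bar\kappa}$ for all $p\ge2$, then
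$$\Big\|\sum_j\xi_j\Big\|_p\le Cp^{\bar\kappa}\sqrt J.\tag{6}$$
To see (6), take $p$ even and expand the power. Only terms whose exponents $r_1,r_2,\dots$ are all at least 2 survive. There are at most $2^p$ lists of exponents and at most $J^{p/2}$ index sets for each. Each choice contributes at most $p!\prod_l r_l^{\bar\kappa r_l}/r_l!\le(\mathrm e\,p^{\bar\kappa})^p$.

### B.1 Permanent and transitory components

**Lemma 2.** *For each $e$, $V_i(e)=M+Z$, where $M$ is a martingale, $M_0=Z_0=Z_T=0$, and $\|\max_s|M_s|\|_p\le Cp^{1/d_2}$ for $p\ge2$. For every fixed matrix $B$ and $p\ge2$,*
$$\|BM\|_p\le Cp^{\bar\kappa}\max_{s\ge1}|B\iota_s|,\qquad\|BZ\|_p\le Cp^{\bar\kappa}|B|_F.\tag{7}$$
*The observed error can be written $V_i=M_i+Z_i$, where both terms have mean zero and satisfy (7) conditionally on $k_i$.*

*Proof.* Write $V=V_i(e)$. It is centered, and Assumption 4-c gives $\|V_s\|_p\le Cp^{1/d_2}$. Let $\mathcal F_s=\sigma(\Delta V_1,\dots,\Delta V_s)$, and set
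$$M_s=\mathbf E[V_T\mid\mathcal F_s],\qquad Z_s=-\mathbf E[V_T-V_s\mid\mathcal F_s].$$
Doob's inequality bounds $\max_s|M_s|$. Since $BM=\sum_s(B\iota_s)\Delta M_s$, Burkholder's inequality gives the first bound in (7), with exponent $1+1/d_2\le\bar\kappa$.

The variable $V_T-V_r$ depends only on increments after $r$. For $s\le r$, McLeish's inequality therefore gives
$$\|\mathbf E[Z_r\mid\mathcal F_s]\|_p\le Cp^{1/d_2}\exp\big(-a(r-s+1)^{d_1}/(2p)\big).$$
The exponential factors sum over $r-s$ to at most $Cp^{1/d_1}$. The Dedecker–Doukhan inequality and $2|w_sw_r|\le w_s^2+w_r^2$ yield
$$\|w^\top Z\|_p^2\le Cp^{1+2/d_2+1/d_1}|w|^2\le Cp^{2\bar\kappa}|w|^2.$$
Summing over the rows of $B$, with the triangle inequality in $L^{p/2}$, gives the second bound.

Finally, evaluate $M$ and $Z$ at $e=E_i$ and subtract their conditional means given $k_i$. The sum is still $V_i$, because $\mathbf E[V_i\mid k_i]=0$. Selecting among the $T_1+1$ timings, conditioning on $k_i$ and centering multiply the bounds by at most $2(T_1+1)/\pi_0$. ∎

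Taking $B=Q^{1/2}$ or $B=w^\top$ gives, for $Q\in\mathcal Q$ and any contrast $w$,
$$\big\||V_i|_Q\big\|_p\le Cp^{\bar\kappa},\qquad\|w^\top V_i\|_p\le Cp^{\bar\kappa}N(w).\tag{8}$$
These hold with or without conditioning on $k_i$.

### B.2 The sharp tail

Theorem 1(b) needs the exponent $\kappa$ in place of $\bar\kappa$. We first prove a maximal inequality.

**Lemma 3.** *Let $\xi_1,\dots,\xi_J$ be random vectors with strong mixing coefficients $\alpha_\xi$. Let $S$ be the largest length of a sum of consecutive terms, and let $S_h$ be the largest among sums of at most $h$ consecutive terms. Let $u\ge2$, $A>0$ and $y_q=A(q+\log u)^\kappa$. Suppose that*

*(i) $\|\sum_{s\ge t}\xi_s\|_2\le A$ for every $t$;*

*(ii) for every $q\in[1,u]$, some integer $h\ge1$ satisfies $\Pr\{S_h>y_q\}+J\alpha_\xi(h)\le\mathrm e^{-4q}$.*

*Then $\Pr\{S>CAu^\kappa\}\le\mathrm e^{-u}$.*

*Proof.* Take the $h$ for $q=1$, and let $\tau$ be the first $t$ with $|\sum_{s\le t}\xi_s|>10A+y_1$. If $\tau=t$, $S_h\le y_1$ and $|\sum_{s\ge t+h}\xi_s|\le5A$, then the full sum has length above $5A$. Apply the mixing bound for each $t$, and Chebyshev's inequality with (i). This gives
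$$\tfrac{24}{25}\Pr\{\tau\le J\}\le\tfrac1{25}+\mathrm e^{-4}.$$
Hence $\Pr\{S>x_0\}\le\mathrm e^{-1}/2$ for $x_0=20A+2y_1$.

Next fix $q$, its $h$, and $x>0$. Let $\tau$ now be the first $t$ such that some interval within $[1,t]$ has a sum longer than $x$. Suppose $S>2x+y_q$ and $S_h\le y_q$. Cut the maximizing interval into its parts in $[1,\tau-1]$, $[\tau,\tau+h-1]$ and $[\tau+h,J]$. The first two sums have lengths at most $x$ and $y_q$, so the third is longer than $x$. Summing the mixing bound over the values of $\tau$ gives
$$\Pr\{S>2x+y_q\}\le\Pr\{S>x\}^2+\mathrm e^{-4q}.$$

Set $x_{j+1}=2x_j+y_{2^j}$. By induction, $\Pr\{S>x_j\}\le\exp(-2^j)/2$ for $j\le\lceil\log_2u\rceil$. Since $\kappa>1$, the last of these satisfies
$$x_j\le CA\big(2^{j\kappa}+2^j(\log u)^\kappa\big)\le CAu^\kappa.\qquad∎$$

**Lemma 4.** *For $Q\in\mathcal Q$ and $u\ge\max\{1,\log T\}$, $\Pr\{|V_i|_Q>C\lambda(u)\}\le C\mathrm e^{-u}$.*

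*Proof.* By a union bound over timings, it suffices to treat $V=V_i(e)$. Since $|V|_Q\le\sqrt T\max_s|V_s|$, Assumption 4-c gives the claim with $\sqrt T u^{1/d_2}$ in place of $\lambda(u)$. It remains to prove it with $u^\kappa$. By enlarging $C$, we may assume that $u$ exceeds a large constant.

*Notation.* Put $U_s=\Delta V_s$ for $1\le s\le T$ and $U_s=0$ otherwise. Extend $V$, $M$ and $Z$ as constants beyond $T$. For a finitely supported sequence of vectors $v=(v_s)_{s\in\mathbb Z}$, let
$$[v]=\max\Big\{\sup_s|v_s|,\ \Big(\sum_s|v_s-v_{s+1}|^2\Big)^{1/2}\Big\}.$$
Averaging shifts of $v$ does not increase $[v]$. Restricting $v$ to an interval at most doubles it. Since $\sum_sv_sU_s=\sum_sv_s\Delta M_s+\sum_s(v_s-v_{s+1})Z_s$, (7) gives
$$\Big\|\sum_sv_sU_s\Big\|_2\le C[v].\tag{9}$$

*Decomposition.* Take $v_s=Q^{1/2}\iota_s$ for $1\le s\le T$, and zero otherwise. Then $Q^{1/2}V=\sum_sv_sU_s$. Because $Q\mathbf 1=0$, the differences $v_s-v_{s+1}$ for $0\le s\le T$ are the columns of $Q^{1/2}$. Hence $[v]\le1$.

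Let $L=\lceil u^{2\bar\kappa}\rceil$, and define the moving averages
$$\bar v_s=\frac1L\sum_{r=0}^{L-1}v_{s-r},\qquad\tilde U_s=\frac1L\sum_{r=0}^{L-1}U_{s+r}.$$
Define $\tilde V$ and $\tilde Z$ in the same way as $\tilde U$. Then $\sum_s\bar v_s\tilde U_s=\sum_s\bar{\bar v}_sU_s$.

The remainder $x=v-\bar{\bar v}$ has $[x]\le2$. It also has $\sum_s|x_s|^2\le4L^2$, because $\bar{\bar v}$ averages shifts by at most $2L$. Let $x'_s$ be the projection of $x_s$ onto the ball of radius $L^{-2}$, and let $x''=x-x'$. Projection is a contraction, so $[x']\le2$ and $[x'']\le4$. At most $4L^6$ of the $x''_s$ are nonzero. We have
$$Q^{1/2}V=\sum_{s=1}^T(\bar v_s\tilde U_s+x'_sU_s)+\sum_{s:\,x''_s\ne0}x''_sU_s.$$
We apply Lemma 3 to each sum. In both cases, every tail sum has the form in (9) with $[\cdot]\le C$, so (i) holds.

*Condition (ii) for the first sum.* Take $h=2L$. Term $s$ depends on $U_s,\dots,U_{s+L-1}$, so
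$$J\alpha_\xi(h)\le T\alpha(L)\le\exp(u-au^{1+2d_1}).$$
Summation by parts and $|\bar v_s-\bar v_{s+1}|\le2/L$ give
$$S_h\le6\max_s|\tilde V_s|+\frac4L\max_s|V_s|\le6\max_s|M_s|+6\max_s|\tilde Z_s|+\frac4L\max_s|V_s|,$$
with maxima over $0\le s\le T$. By Lemma 2 and Markov's inequality, $\max_s|M_s|\le Cq^{1/d_2}$ except with probability $\mathrm e^{-5q}$. By (7), $\|\tilde Z_s\|_{7u}\le Cu^{\bar\kappa}L^{-1/2}\le C$, and also $\|V_s\|_{7u}/L\le C$. Since $T\le\mathrm e^u$, the last two terms are at most $C$ except with probability $4\mathrm e^{-6u}$. For large $u$ and $1\le q\le u$, the two exceptional probabilities and the mixing term add up to at most $\mathrm e^{-4q}$.

*Condition (ii) for the second sum.* List its $J\le4L^6$ terms in time order, so that $\alpha_\xi\le\alpha$. A sum of at most $h$ consecutive terms equals $\sum_s(z_s-z_{s+1})V_s$, where $z$ is the restriction of $x''$ to an interval. At most $2h$ of these coefficients are nonzero. By Cauchy–Schwarz,
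$$S_h\le C\sqrt h\max_{s\in\mathcal D}|V_s|$$
for a fixed set $\mathcal D$ of at most $8L^6$ dates. Put $q'=4q+\log(26L^6)$ and $h=\lceil(q'/a)^{1/d_1}\rceil$. The maximum is at most $b(q')^{1/d_2}$ except with probability $8L^6\mathrm e^{1-q'}$. Therefore
$$\Pr\{S_h>C(q')^\kappa\}+J\alpha(h)\le(8\mathrm e+4)L^6\mathrm e^{-q'}\le\mathrm e^{-4q}.$$
Since $q'\le C(q+\log u)$, (ii) holds.

Lemma 3 now bounds each of the two sums by $Cu^\kappa$ except with probability $\mathrm e^{-u}$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 1

By enlarging $C$, we may assume that $n$ and $R$ exceed large constants. Call an event *likely* if its complement has probability at most $C\varepsilon_n$ for suitable $c,C$. By Hoeffding's inequality, the following two events are likely:

- Every fold has at least $\pi_0n/20$ units of each type.
- Every ordered pair of types occurs in at least $\pi_0^2J/2$ of the $J$ pairs.

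Put $r=\rho/(8\sqrt{2\ell})$ and $\tau=\pi_0r/8$. Since $\ell\le\sqrt{2(1+T/n)}$, we have $r\ge R/14$.

**Step 1: each pair of types is separated by some metric in $\widehat{\mathcal Q}$.** Fix $k\ne k'$ and $g=m(k)-m(k')$. We show that it is likely that some $Q^*\in\widehat{\mathcal Q}$ has $|g|_{Q^*}\ge r$.

Let $w$ attain the maximum in Lemma 1. Then $\rho\le(\Pi w)^\top g+|Hg|$, so one of these two terms is at least $\rho/2$.

Suppose $(\Pi w)^\top g\ge\rho/2$. Each $\Pi\iota_s$ is a convex combination of $\mathbf 1,\iota_1,\dots,\iota_T$ and $0$. So $\Pi w$ is a contrast with $N(\Pi w)\le1$, and $Q^*=(\Pi w)(\Pi w)^\top/(2\ell)$ works.

Suppose instead that $\gamma:=|Hg|\ge\rho/2$. Each $\iota_s$ is constant on all blocks but at most one, so $|H\iota_s|\le\sqrt\ell$. Hence, for every $x$, $Hx$ is a contrast and
$$N(Hx)\le\sqrt\ell\,|Hx|.\tag{10}$$
Condition on the types in $\mathcal I_1$, with the counts above. Let $\bar V=\bar M+\bar Z$ be the average error of type $k$ in $\mathcal I_1$ minus that of type $k'$. The vector $\hat w=H(g+\bar V)$ lies in $\mathcal S_1$.

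By (6) and (7), $\|x^\top\bar Z\|_p\le Cp^{\bar\kappa}|x|/\sqrt n$ for every $x$. Using $T\le n\ell^2$, we get for $p\ge4$
$$\|H\bar Z\|_p\le Cp^{\bar\kappa}\sqrt{(T+1)/n}\le Cp^{\bar\kappa}\ell,$$
$$\Big\|\max_s|\iota_s^\top H\bar Z|\Big\|_p\le Cp^{\bar\kappa}T^{1/4}\sqrt{\ell/n}\le Cp^{\bar\kappa}\ell.$$
By (7) and the triangle inequality, $\|H\bar M\|_p\le Cp^{\bar\kappa}\sqrt\ell$. Combining these bounds with (8) and (10),
$$\|N(H\bar V)\|_p\le Cp^{\bar\kappa}\ell,\qquad\|(Hg)^\top\bar V\|_p\le Cp^{\bar\kappa}\sqrt\ell\,\gamma.$$
Since $\gamma/\sqrt\ell\ge cR$, (5) makes it likely that $N(H\bar V)\le\sqrt\ell\,\gamma$ and $|(Hg)^\top\bar V|\le\gamma^2/2$. Then $N(\hat w)\le2\sqrt\ell\,\gamma$ and $\hat w^\top g\ge\gamma^2/2$. The matrix $Q^*=\hat w\hat w^\top/(8\ell\gamma^2)$ belongs to $\widehat{\mathcal Q}$, and $|g|_{Q^*}\ge\gamma/(4\sqrt{2\ell})\ge r$.

**Step 2: no metric in $\widehat{\mathcal Q}$ inflates many errors.** Condition on the data in $\mathcal I_1$. Let $\xi_j$ be the difference of the two errors in pair $j$, and let $\Sigma=\mathbf E\xi_j\xi_j^\top$. By (8), $\operatorname{tr}(Q\Sigma)\le C$ for all $Q\in\mathcal Q$.

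Write $\xi_j=\Sigma^{1/2}\zeta_j$ with $\mathbf E\zeta_j\zeta_j^\top\preceq I$. For a subspace $\mathcal S$, define
$$\Theta(\mathcal S)=\sup\Big\{\frac1J\sum_j|z^\top\zeta_j|:\ z\in\Sigma^{1/2}\mathcal S,\ |z|\le1\Big\}.$$
Symmetrization and the contraction principle (Boucheron, Lugosi and Massart, 2013, Chapter 11) bound $\mathbf E\Theta(\mathcal S)$ by $1+2\mathbf E\sup_z z^\top J^{-1}\sum_j\epsilon_j\zeta_j$, where the $\epsilon_j$ are independent random signs. Thus
$$\mathbf E\Theta(\mathcal S)\le1+2\sqrt{\dim(\mathcal S)/J}.$$
If $Q\in\mathcal Q$ has range in $\mathcal S$, an independent $G\sim\mathcal N(0,Q)$ lies in $\mathcal S$. So
$$\frac1J\sum_j|\xi_j|_Q=\sqrt{\frac\pi2}\,\mathbf E_G\frac1J\sum_j|G^\top\xi_j|\le\sqrt{\frac\pi2}\,\Theta(\mathcal S)\sqrt{\operatorname{tr}(Q\Sigma)}\le C\Theta(\mathcal S).$$
Since $\dim\mathcal S_0\le2n\ell$ and $\dim\mathcal S_1\le n$,
$$\mathbf E\sup_{Q\in\widehat{\mathcal Q}}\frac1J\sum_j|\xi_j|_Q\le C\,\mathbf E\big[\ell^{-1/2}\Theta(\mathcal S_0)+\Theta(\mathcal S_1)\big]\le C.$$

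Let $F=\sup_{Q\in\widehat{\mathcal Q}}J^{-1}\sum_j\min\{1,|\xi_j|_Q/\tau\}$. Then $\mathbf EF\le C/\tau\le\pi_0^2/16$ for large $R$. Changing one pair changes $F$ by at most $1/J$. By the bounded differences inequality, $F\le\pi_0^2/8$ is likely. On that event, for every $Q\in\widehat{\mathcal Q}$, at most $\pi_0^2J/8$ pairs have $|\xi_j|_Q>\tau$.

**Step 3: $\hat Q$ separates all pairs of types.** By convexity, some member of $\widehat{\mathcal Q}$ gives every retained pair a positive distance, so $\hat Q$ does too. Differentiating (4) along the segment from $\hat Q$ to $Q^*$ gives
$$\sum_{j\text{ retained}}\frac{|X_j|_{Q^*}^2}{|X_j|_{\hat Q}^2}\le J.$$
On the likely events above, at least $\pi_0^2J/4$ pairs have $X_j=g+\xi_j$, $|\xi_j|_{Q^*}\le\tau$ and $|\xi_j|_{\hat Q}\le\tau$. Each of them has $|X_j|_{Q^*}\ge r/2$, so it is retained, and $|X_j|_{\hat Q}\le|g|_{\hat Q}+\tau$. It follows that $|g|_{\hat Q}+\tau\ge\pi_0r/4=2\tau$. Thus it is likely that
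$$|m(k)-m(k')|_{\hat Q}\ge\tau\quad\text{for all }k\ne k'.\tag{11}$$

**Step 4: classification.** The units in $\mathcal I$ are independent of $\hat Q\in\mathcal Q$. Let $D=\sum_{i\in\mathcal I}|V_i|_{\hat Q}^2$. If each type's center is the unit of that type with the smallest $|V_i|_{\hat Q}$, the clustering criterion is at most $4D$. The chosen centers do at least as well.

Let $\delta_k=\min_l|m(k)-\hat c_l|_{\hat Q}$. Every unit of type $k$ satisfies $\delta_k\le|V_i|_{\hat Q}+\min_l|\mathbf Y_i-\hat c_l|_{\hat Q}$. Squaring and summing gives $\delta_k^2\,\pi_0n/20\le10D$. By (8), $\|\sqrt{D/n}\|_p\le Cp^{\bar\kappa}$. So by (5), $\max_k\delta_k<\tau/4$ is likely.

Together with (11), this matches centers to types one-to-one. Every unit with $|V_i|_{\hat Q}\le\tau/4$ is then labeled correctly. The number of errors is at most
$$B=\#\{i\in\mathcal I:|V_i|_{\hat Q}>\tau/4\},$$
and $\mathbf EB\le Cn\varepsilon_n$ by (5) and (8).

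**Step 5: alignment.** Steps 1–4 also apply to the second run. Call its count $B'$. By Markov's inequality, $B+B'<\pi_0n/40$ is likely. The correct alignment then produces at most $B+B'$ disagreements on $\mathcal I_5$. Any other produces at least $\pi_0n/20-(B+B')>B+B'$. So the correct alignment is chosen, and $\mathrm{err}\le(B+B')/n$ on a likely event. This proves (a).

For (b), apply Lemma 4 conditionally on $\hat Q$, with $u=2\log nT$. We have $\lambda(u)\le2^\kappa\lambda(\log nT)$ and $\tau\ge\pi_0R/112$. The hypothesis therefore gives $\Pr\{|V_i|_{\hat Q}>\tau/4\}\le C/n^2$. Hence $\Pr\{B+B'>0\}\le C/n$. Finally, $R\ge C(\log n)^{1/d_2}$ implies $\varepsilon_n\to0$. ∎

### C.2 Proof of Corollaries 1 and 2

Under (1), Lemma 1 gives $\rho^2\gtrsim T$. Since $1+T/n\le2T$, we get $R\gtrsim T^{1/4}$. Theorem 1(a) then yields Corollary 1.

For Corollary 2, the estimator is a difference of two ratios of sample means. By Hölder's inequality, replacing $\hat k_i$ with $k_i$ changes each mean by at most
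$$\mathrm{err}^{3/4}\Big(\frac1n\sum_i(1+W_i^4)\Big)^{1/4}=O_p(\varepsilon_n^{3/4}).$$
The known-type means are within $O_p(n^{-1/2})$ of their expectations, and $p_0,p_1$ are bounded away from zero. With (3), this gives (a).

Under (b), the estimator equals the known-type estimator with probability tending to one. That estimator is a difference of means over two disjoint groups, and fourth moments are bounded. Lyapunov's central limit theorem and Slutsky's lemma finish the proof. ∎

### C.3 Proof of Proposition 1

The vector $w=g/|g|$ is a contrast whose entries are $\pm1/j$, in alternating runs of length $j$. So $N(w)=1$ and $\rho\ge|g|\ge T^{1/6}$. The errors are Gaussian with variance at most 3, and their increments are 1-dependent. Theorem 1(b) applies.

In first differences, the squared distance between the two means is $4T^{-2/3}(j-1)\to0$, while the error covariance has largest eigenvalue at least 2. In demeaned levels, the squared distance is $O(T^{1/3})$. There the largest eigenvalue is at least $cT$, as the contrast between the two halves of the pretreatment period shows. In either case, rescale so that this eigenvalue is 1. The distance between the means is then $o(1)$.

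Let $\mathbf X$ be the transformed data matrix, with one row per unit, and let $\mathbf U$ be its error part. Two-means maximizes $|\mathbf X^\top v|$ over centered group indicators $v$ of unit length. Uniformly in $v$, $|\mathbf X^\top v|=|\mathbf U^\top v|+o(\sqrt n)$. Splitting the units by the sign of their error along the leading population eigenvector attains at least $(\sqrt{2/\pi}-o_p(1))\sqrt n$.

Let $v_0$ correspond to the true partition. Then $\mathbf E|\mathbf U^\top v_0|^2\le T+1=o(n)$. The Gaussian matrix $\mathbf U$ has operator norm at most $\sqrt n+\sqrt{T+1}+O_p(1)$. When both types have at least $n/3$ units, a partition with $\mathrm{err}\le\epsilon$ has $|v-v_0|\le C\sqrt\epsilon$ up to sign. All such partitions attain at most $(C\sqrt\epsilon+o_p(1))\sqrt n$. For a small fixed $\epsilon$, none of them is optimal with probability tending to one. ∎

## D Proof of Theorem 2

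**Reduction to a Bayes error.** Let the two types be equally likely, and set $Y_{i,-T-1}=0$. Let $E_i$ be uniform on $\{0,\infty\}$ and independent of everything else. For $t\ge0$, set $Y_{it}(\infty)=Y_{i,-1}$. For all $t$, set
$$Y_{it}(e)=Y_{it}(\infty)+\zeta_i\mathbf 1\{t\ge e\},\qquad\zeta_i\in\{-1,1\}.$$
Assumptions 1–3 hold. Define
$$\psi_i=\Pr\{k_i=1\mid\mathbf Y_i\},\qquad\mu_i=\min\{\psi_i,1-\psi_i\},\qquad\epsilon=\mathbf E\mu_i.$$
For $\vartheta\in\{-1,0,1\}$, let the conditional mean of $\zeta_i$ given $(k_i,\mathbf Y_i)$ be $\vartheta\mu_i/\psi_i$ for type 1 and $-\vartheta\mu_i/(1-\psi_i)$ for type 2. Then $\mathbf E[\zeta_i\mid\mathbf Y_i]=0$, so the three designs have the same distribution of observed data. However, $ATT_0(1,0)=2\vartheta\epsilon$.

When $\vartheta=0$, the types are independent given the data, with probabilities $\psi_i$. Two labelings count as perfect, so
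$$\Pr\{\mathrm{err}=0\}\le2\,\mathbf E\prod_i(1-\mu_i)=2(1-\epsilon)^n.$$
Any guess of whether $k_i=k_j$ is wrong with probability at least $\epsilon$, even when every type other than $k_i$ is revealed. A classification gets at most $n(n-1)\,\mathrm{err}$ of the $\binom n2$ pairs wrong. Hence $\mathbf E[\mathrm{err}]\ge\epsilon/2$.

For (a) and (b), it remains to construct errors that satisfy Assumption 4 and to bound $\epsilon$ from below.

**(a)** Let $g=m(1)-m(2)=f+h$ attain (2). Put $\omega_s=|\Delta f_s|/\sum_r|\Delta f_r|$, with $\omega_s=0$ if $f$ is constant. With $\sigma=b/3$ and independent standard normals $\xi_s,\eta_s$, let both types have the error
$$V_s=\sigma\Big(\xi_s-\xi_0+\sum_{r=1}^s\sqrt{\omega_r}\,\eta_r\Big).$$
Its variance is at most $b^2/3$, so Assumption 4-c holds because $d_2\le2$. Its increments are 1-dependent and $\alpha(1)\le1/4\le\mathrm e^{-a}$, so Assumption 4-b holds.

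Shift each $\xi_s$ by $h_s/\sigma$, and each $\eta_s$ with $\omega_s>0$ by $\Delta f_s/(\sigma\sqrt{\omega_s})$. Since $g_0=0$, this adds $g$ to $V$. The squared length of the shift is
$$\sigma^{-2}\Big\{|h|^2+\Big(\sum_s|\Delta f_s|\Big)^2\Big\}\le\rho^2/\sigma^2.$$
The two laws of $\mathbf Y_i$ are thus images, under one map, of two Gaussians with identity covariance and means at most $\rho/\sigma$ apart. Hence $\epsilon\ge\Phi(-\rho/(2\sigma))$.

**(b)** Let $j=\lfloor\min\{T,u^{1/d_1}\}\rfloor$ and $x_s=bu^{1/d_2}(-1)^s\mathbf 1\{1\le s\le j\}$. Set $m(1)=x$ and $m(2)=0$. Lemma 1 gives
$$\rho\ge bu^{1/d_2}\sqrt j/2\ge b\lambda(u)/3.$$
Let $V=\eta x$, where $\eta$ is independent of the type, equals $1$ or $-1$ with probability $\mathrm e^{-u}/2$ each, and is zero otherwise. Assumption 4-c is immediate.

Every event in $\sigma(\eta)$ has probability within $\mathrm e^{-u}$ of 0 or 1. So $\alpha(h)\le\mathrm e^{-u}\le\exp(-ah^{d_1})$ for $h\le j$, while $\alpha(h)=0$ for $h>j$. Thus Assumption 4-b holds. Both types put mass at least $\mathrm e^{-u}/2$ on each of the paths $0$ and $x$. Hence $\epsilon\ge\mathrm e^{-u}/2$.

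**(c)** For $T\le n$, apply (a) to any trends with $R=A$, noting that $\rho\le2^{1/4}A$.

For $T>n$, we follow Ndaoud (2022) in randomizing the means and revealing all types but one. Let $d=\lfloor(T+1)/2\rfloor$. For $j=1,\dots,d$, let $v_j$ have entries $1/\sqrt2$ and $-1/\sqrt2$ in coordinates $2j-2$ and $2j-1$, and zeros elsewhere. Code the type as $z_i=\pm1$. Let the vector of pretreatment levels be
$$\sigma\Big(z_i\theta\sum_{j=1}^d\chi_jv_j+\xi_i\Big),\qquad\xi_i\sim\mathcal N(0,I),\quad\chi\in\{-1,1\}^d,$$
with $\sigma=b/3$. Complete the design as above with $\vartheta=0$.

For each $\chi$, the design is admissible. The normalized gap in levels is a contrast with $N=1$, so $\rho=2\sigma\theta\sqrt d$. Choose $\theta$ so that $R=A$. Since $n+T\le4d$, we have $4n\theta^4\le A^4/(\sigma^4d)$.

Draw $\chi$ uniformly and reveal $z_2,\dots,z_n$. Let $x_{ij}$ be the coordinate of unit $i$ along $v_j$, divided by $\sigma$, and let $S_j=\sum_{i\ge2}z_ix_{ij}$. Given the types, the vectors $(x_{ij})_i$ are independent across $j$, and the remaining data carry no information on $z_1$. Relative to the standard normal, the $j$-th vector has density
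$$\mathrm e^{-n\theta^2/2}\cosh(\theta x_{1j})\cosh(\theta S_j)\,\big\{1+z_1\tanh(\theta x_{1j})\tanh(\theta S_j)\big\}.$$

Under the average of the two densities for $z_1=\pm1$, the variables $x_{1j}$ and $S_j$ are independent, with $\mathbf Ex_{1j}^2=1+\theta^2$ and $\mathbf ES_j^2\le n+n^2\theta^2$. Since $\tanh^2y\le\min\{1,y^2\}$,
$$\mathbf E\tanh^2(\theta x_{1j})\le2\theta^2,\qquad\mathbf E\tanh^2(\theta S_j)\le2n\theta^2.$$
The Hellinger affinity between the two densities is therefore
$$\mathbf E\sqrt{1-\tanh^2(\theta x_{1j})\tanh^2(\theta S_j)}\ge1-4n\theta^4\ge1-\frac{A^4}{\sigma^4d}.$$

Since $d\ge n/2$, for large $n$ the product over $j$ is at least $\exp(-2A^4/\sigma^4)$. The Bayes error for $z_1$ is at least a quarter of the squared affinity, hence at least $\frac14\exp(-4A^4/\sigma^4)$. The same holds for every unit. The pair-counting argument above gives
$$\mathbf E[\mathrm{err}]\ge\tfrac18\exp(-4A^4/\sigma^4)$$
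on average over $\chi$, and so for some $\chi$. ∎
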